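\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,tabularx}
\usepackage[margin=1in]{geometry}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Superior Penalties from Propriety: A Short Proof of the Minimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper scoring rule can prefer a forecast that picks the wrong class to one that picks the right class. Ahmadian (2026) determined which constant penalties on misclassification remove every such reversal. With $c$ classes, the threshold is $(c-2)/(2c)$ for the Brier score and $\log(c/2)$ for the logarithmic score, and the treatment of ties decides whether the threshold itself is enough. The original proof solves four extremal problems and follows their extremisers through three tie conventions. We replace this analysis with two chains of two inequalities. Each chain compares a score with an average of scores and then applies propriety. The argument covers both scores, all three conventions and every $c\ge2$ at once. It also settles the logarithmic case on the closed simplex, corrects one boundary clause on the open simplex, and extends to all continuous symmetric strictly proper rules.
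\end{abstract}

\section{Introduction}
\label{sec:intro}

When a scoring rule is used to choose between classifiers, one may want it to rank every right answer above every wrong one. The usual rules do not. If the second of three classes occurs, the forecast $(0.33,0.34,0.33)$ picks it and has Brier score $0.6534$, while $(0.51,0.49,0)$ misses it and has the better score $0.5202$.

This example is due to \citet{agw2025}, who call a rule without such reversals \emph{superior} and obtain superior rules by charging a constant $\lambda$ for each misclassification. \citet{ahmadian2026} identified all the constants that work. That result, the minimality theorem with its closed forms (Theorem~2 and Corollary~4 there), is our subject. Its proof finds the worst score of a correct forecast and the best score of an incorrect one, separately for the Brier and logarithmic scores. It then asks which of these extrema are attained, for each class and each way of handling ties.

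We observe that propriety already solves these extremal problems. A correct forecast scores no worse than its average under its own probabilities, and propriety bounds that average by the score of the uniform forecast. An incorrect forecast scores no better than its average over the true class and a rival, and propriety bounds that average by the score of an even split between the two. Strict propriety supplies the equality cases, which are all that the tie conventions can affect.

The paper offers three things, of which the first is the main one.
\begin{itemize}
\item A single short proof of the minimality theorem for both scores and all three conventions.
\item The exact answer for the logarithmic score on both the closed and the open simplex. The two answers differ.
\item The same theorem for every continuous symmetric strictly proper rule.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:related} give the definitions and earlier work. Sections~\ref{sec:endpoints} and~\ref{sec:family} contain the proof, and Section~\ref{sec:relation} compares it with the original. Section~\ref{sec:discussion} treats other rules, Section~\ref{sec:limitations} marks the limits of the argument, and Section~\ref{sec:conclusion} concludes.

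\section{Preliminaries}
\label{sec:prelim}

Fix $c\ge2$. Let $\Delta_c$ be the set of probability vectors on $\{1,\dots,c\}$ and $\Delta_c^\circ$ the subset with no zero entry. A scoring rule charges $S(p,i)\in(-\infty,\infty]$ when the forecast is $p\in\Delta_c$ and class $i$ occurs; lower is better. For $Q\in\Delta_c$ put $S(p,Q)=\sum_lQ_lS(p,l)$, with $0\cdot\infty=0$. Until Section~\ref{sec:discussion}, $S$ is either of the two base rules
\[
S_{BS}(p,i)=1-2p_i+\|p\|^2,\qquad S_{LL}(p,i)=-\log p_i,
\]
where $\|\cdot\|$ is the Euclidean norm and $-\log0=\infty$. Both have three standard properties.
\begin{itemize}
\item[(O)] \emph{Order.} If $p_i\ge p_k$, then $S(p,i)\le S(p,k)$.
\item[(P)] \emph{Strict propriety.} If $p\ne Q$, then $S(Q,Q)<S(p,Q)$.
\item[(R)] \emph{Regularity.} $S(\cdot,i)$ is finite and continuous on $\{p\in\Delta_c:p_i>0\}$.
\end{itemize}
Properties (O) and (R) are visible in the formulas. For (P), the difference $S(p,Q)-S(Q,Q)$ is $\|p-Q\|^2$ for the Brier score. For the logarithmic score it is $\sum_{l:Q_l>0}Q_l\log(Q_l/p_l)$, which is positive, possibly infinite, for $p\ne Q$ by Gibbs' inequality.

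A forecast that is uniform on $m$ classes has the same score $h_m$ at each of those classes, namely
\begin{equation}
\label{eq:h}
h_m=1-\tfrac1m\quad\text{(Brier)},\qquad h_m=\log m\quad\text{(logarithmic)}.
\end{equation}
We write $u$ for the uniform forecast on all $c$ classes, and $v^{jk}$ for the forecast with mass $\frac12$ on each of two distinct classes $j$ and $k$.

Let $M(p)$ be the set of classes at which $p$ is largest. Following \citet{ahmadian2026}, we use one of three definitions of a \emph{correct} pair $(p,i)$, and call all other pairs \emph{incorrect}.

\medskip
\noindent\textbf{Definition (Convention A).} $(p,i)$ is correct if $i\in M(p)$.

\smallskip
\noindent\textbf{Definition (Convention B).} $(p,i)$ is correct if $i=\delta(p)$, for a fixed selection $\delta(p)\in M(p)$.

\smallskip
\noindent\textbf{Definition (Convention C).} $(p,i)$ is correct if $M(p)=\{i\}$.

\medskip
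The original Convention B takes $\delta$ from a total order on the classes; here any selection is allowed. All three conventions satisfy
\begin{equation}
\label{eq:conv}
M(p)=\{i\}\quad\Longrightarrow\quad(p,i)\text{ is correct}\quad\Longrightarrow\quad i\in M(p).
\end{equation}
A rule is \emph{superior} if its value at each correct pair is strictly below its value at each incorrect pair.

\section{Related work}
\label{sec:related}

The statement comes from work on superior rules, and the tools come from the general theory of proper and surrogate losses.

\subsection{Superior scoring rules}

\citet{agw2025} found the upper bound $h_c$ on correct pairs for both bases and used it as their penalty. The threshold $h_c-h_2$, the two extremal forecasts and the dependence on ties are from \citet{ahmadian2026}, whose proof of the minimality theorem is the only earlier one we know.

\subsection{Symmetric rules and surrogate losses}

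The individual inequalities we use are familiar. For propriety, including that of the zero--one loss, see \citet{gneiting2007}. Bounding the generalised entropy $S(p,p)$ by the score of a forecast whose loss is constant is the equaliser argument of maximum entropy theory \citep{grunwald2004}. For the logarithmic score, our first chain is the classical fact that min-entropy is at most Shannon entropy, which is at most $\log c$. Comparing a wrong prediction with the optimal loss under a balanced two-point distribution is a device from the calibration theory of surrogate losses \citep{bartlett2006,pires2016}.

Property (O) for general symmetric proper rules is contained, in terms of supergradients, in \citet[Lemmas~4.2 and~4.4 of the arXiv version]{resin2023}. The coordinate swap by which we prove it in Section~\ref{sec:discussion} is also standard; see \citet[Proposition~1]{blondel2020}. Our contribution is to combine these facts into a proof of the whole minimality theorem.

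\section{The endpoints as consequences of propriety}
\label{sec:endpoints}

\begin{proposition}[both endpoints]
\label{prop:endpoints}
For either base and any of the three conventions:
\begin{itemize}
\item[(i)] If $(p,i)$ is correct, then $S(p,i)\le h_c$, with equality if and only if $p=u$.
\item[(ii)] If $(q,j)$ is incorrect, then $S(q,j)\ge h_2$, with equality if and only if $q=v^{jk}$ for some $k\ne j$.
\item[(iii)] Neither constant can be improved, even for forecasts in $\Delta_c^\circ$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:conv}, $p_i$ is a largest entry of $p$, and $q_k\ge q_j$ for some $k\ne j$. Put $v=v^{jk}$, so that $S(q,v)$ is the mean of $S(q,j)$ and $S(q,k)$. In each line below, apply (O) and then (P):
\begin{align}
S(p,i)&\le S(p,p)\le S(u,p)=h_c,\label{eq:upper}\\
S(q,j)&\ge S(q,v)\ge S(v,v)=h_2.\label{eq:lower}
\end{align}
By (P), the second inequality is strict unless $p=u$ in \eqref{eq:upper}, and unless $q=v$ in \eqref{eq:lower}. Conversely, $S(u,i)=h_c$ and $S(v^{jk},j)=h_2$ by the definition of $h_m$. This proves (i) and (ii).

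For (iii), take any $i\ne j$ and any $w\in\Delta_c^\circ$ with $M(w)=\{i\}$. For $0<\varepsilon<1$, the forecasts
\[
p=(1-\varepsilon)u+\varepsilon w,\qquad q=(1-\varepsilon)v^{ij}+\varepsilon w
\]
lie in $\Delta_c^\circ$ and have $M(p)=M(q)=\{i\}$. So $(p,i)$ is correct and $(q,j)$ is incorrect by \eqref{eq:conv}. By (R), their scores tend to $h_c$ and $h_2$ as $\varepsilon\to0$.
\end{proof}

\section{The penalised family and its threshold}
\label{sec:family}

\subsection{The family and its propriety}

For $\lambda\ge0$, let
\[
S_\lambda(p,i)=S(p,i)+\lambda\,\mathbf 1[(p,i)\text{ is incorrect}].
\]
We first record the companion result on propriety. The argument is Ahmadian's, condensed, and minimality does not depend on it.

\begin{theorem}[{\citealp[Theorem~1]{ahmadian2026}}]
\label{thm:proper}
Under Convention B, $S_\lambda$ is strictly proper whenever the base $S$ is, for all $\lambda\ge0$.
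\end{theorem}

\begin{proof}
For $p\ne Q$,
\[
S_\lambda(p,Q)-S_\lambda(Q,Q)=\bigl[S(p,Q)-S(Q,Q)\bigr]+\lambda\bigl[\max_lQ_l-Q_{\delta(p)}\bigr].
\]
The first bracket is positive and the second is non-negative.
\end{proof}

\subsection{Minimality}

\begin{theorem}[minimality]
\label{thm:main}
Let $c\ge2$, let forecasts range over $\Delta_c$, and put
\[
\lambda^\ast=h_c-h_2=
\begin{cases}
(c-2)/(2c)&\text{for the Brier base},\\
\log(c/2)&\text{for the logarithmic base}.
\end{cases}
\]
The set of $\lambda\ge0$ for which $S_\lambda$ is superior is $[\lambda^\ast,\infty)$ under Conventions A and C. It is $(\lambda^\ast,\infty)$ under Convention B, for every selection $\delta$.
\end{theorem}

\begin{proof}
Superiority of $S_\lambda$ means that
\[
S(p,i)-S(q,j)<\lambda\qquad\text{for all correct $(p,i)$ and incorrect $(q,j)$}.
\]
By Proposition~\ref{prop:endpoints}, $S(p,i)$ is finite and the left side has supremum $\lambda^\ast$. Hence every $\lambda>\lambda^\ast$ works and no $\lambda<\lambda^\ast$ does. The value $\lambda^\ast$ fails exactly when the supremum is attained, which by the equality cases means that
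\begin{equation}
\label{eq:ties}
\text{some pair $(u,i)$ is correct}\quad\text{and}\quad\text{some pair $(v^{jk},j)$ is incorrect}.
\end{equation}
Convention C excludes the first condition, and Convention A excludes the second. Under Convention B both hold, because $\delta$ picks one class at $u$ and rejects one of the two tied classes at $v^{12}$.
\end{proof}

\begin{corollary}[the open simplex]
\label{cor:open}
Restrict forecasts to $\Delta_c^\circ$. If $c\ge3$, then $S_\lambda$ is superior exactly when $\lambda\ge\lambda^\ast$, under all three conventions. If $c=2$, the conclusion of Theorem~\ref{thm:main} is unchanged.
\end{corollary}

\begin{proof}
The supremum is still $\lambda^\ast$, by Proposition~\ref{prop:endpoints}(iii). For $c\ge3$ it is not attained, since no $v^{jk}$ lies in $\Delta_c^\circ$. For $c=2$ we have $v^{12}=u\in\Delta_2^\circ$, so \eqref{eq:ties} applies as before.
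\end{proof}

\section{Relation to the published proof}
\label{sec:relation}

\subsection{What is replaced}

Table~\ref{tab:comparison} matches the steps of the two proofs.

\begin{table}[htbp]
\centering
\caption{The two proofs. Numbers in the middle column refer to \citet{ahmadian2026}.}
\label{tab:comparison}
\smallskip
\begin{tabularx}{\textwidth}{lYY}
\hline
Step & Original proof & This proof\\
\hline
Upper endpoint & Propositions 2 and 4, by base and convention & Chain \eqref{eq:upper} and one perturbation\\
Lower endpoint & Propositions 3 and 5, by base & Chain \eqref{eq:lower} and the same perturbation\\
Attainment & Lemmas 1 and 4, then a union over classes & Condition \eqref{eq:ties}\\
Two classes & Corollary 1, with a separate minimisation & No separate case\\
\hline
\end{tabularx}
\end{table}

Three of the four original bounds are short once ties are set aside. The gain for them is that they share one argument and are no longer revisited for each convention. The fourth, the Brier lower bound, was obtained by minimising a sum of squares under constraints for fixed $q_j$, splitting at $q_j=1/c$, and minimising each branch, the second by calculus. In its place, the two gaps in \eqref{eq:lower} give the identity
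\[
S_{BS}(q,j)=\tfrac12+(q_k-q_j)+\|q-v^{jk}\|^2,
\]
which displays both the bound and its minimiser. For the incorrect forecast in the introduction it reads $0.5202=0.5+0.02+0.0002$.

\subsection{The domain of the logarithmic score}

\citet{ahmadian2026} states the logarithmic results on $\Delta_c^\circ$ and leaves the closed simplex open. However, the forecast used there to exclude $\lambda^\ast$ under Convention B is $v^{jk}$, which is outside $\Delta_c^\circ$ when $c\ge3$. Corollary~\ref{cor:open} shows that this one clause, read literally on $\Delta_c^\circ$ with $c\ge3$, is false, and that the other clauses of the minimality theorem hold there. Theorem~\ref{thm:main} shows that every clause holds on the closed simplex. The Brier statement needs no change.

\section{Discussion}
\label{sec:discussion}

The formulas for the two scores entered only through (O), (P), (R) and the numbers $h_m$, so the proof applies more widely. Call $S$ \emph{symmetric} if $S(p,i)$ is unchanged when the same permutation relabels the entries of $p$ and the class $i$.

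\begin{proposition}[symmetric bases]
\label{prop:general}
Let $S$ be any symmetric rule satisfying \textup{(P)} and \textup{(R)}. Let $h_m$ be the score at class $1$ of the forecast uniform on $\{1,\dots,m\}$. Then Proposition~\ref{prop:endpoints}, Theorem~\ref{thm:main} and Corollary~\ref{cor:open} hold for $S$, with $\lambda^\ast=h_c-h_2\ge0$.
\end{proposition}

\begin{proof}
By symmetry, every forecast uniform on $m$ classes scores $h_m$ at each of them. To prove (O), let $p'$ be $p$ with entries $i$ and $k$ exchanged. If $p_i=p_k$, then $p'=p$, so $S(p,i)=S(p,k)$. If $p_i>p_k$, we may assume $S(p,k)<\infty$. Then (R) makes all the quantities below finite, and (P) and symmetry give
\[
0<S(p',p)-S(p,p)=(p_i-p_k)\bigl(S(p,k)-S(p,i)\bigr).
\]
So (O) holds, and the earlier proofs apply unchanged. Finally, \eqref{eq:upper} with $p=v^{12}$ and $i=1$ gives $h_2\le h_c$.
\end{proof}

The infimal penalty is therefore the generalised entropy of a $c$-way tie minus that of a two-way tie. For example, the spherical score $-p_i/\|p\|$ is strictly proper by the Cauchy--Schwarz inequality and has $h_m=-1/\sqrt m$. Its threshold is $1/\sqrt2-1/\sqrt c$.

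\section{Limitations}
\label{sec:limitations}

The argument needs (O), which strict propriety alone does not give. Adding a constant $a>0$ to the Brier score whenever class $1$ occurs preserves (P) but breaks (O), and it raises the threshold by $a$. We do not treat asymmetric rules in general. The results also concern individual forecasts only, and do not bear on the model-selection experiments of \citet{ahmadian2026}.

\section{Conclusion}
\label{sec:conclusion}

The minimality theorem follows from applying strict propriety twice: once with the forecast itself as the true distribution, and once with a fair coin between the true class and a rival. The two inequalities give the threshold $h_c-h_2$, and their equality cases determine which tie conventions admit it.

\end{document}
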